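# A Short Convergence Proof for the Mean-Sigma Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-sigma algorithm of Kresoja, Lužanin and Stojkovska selects its step size by comparing the current noisy function value with the mean of several previous ones. A short, self-contained proof of its almost sure convergence is given, for general descent directions and for the negative gradient. The original assumptions on the directions, the gradient noise and the measurability of the steps are kept. The function noise only has to be independent and identically distributed, and the requirement of a positive density is removed. The proof uses one nonnegative supermartingale and one application of the Borel–Cantelli lemma.

**Key words.** stochastic approximation, noisy function, adaptive step size, descent direction, almost sure convergence, supermartingale

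## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$, is bounded below, and has a unique minimizer $x^*$. At an iterate $x_k$ one observes only

$$F_k=f_k+\xi_k,\qquad G_k=g(x_k)+\varepsilon_k, \tag{2}$$

where $f_k=f(x_k)$ and $\xi_k$, $\varepsilon_k$ are random errors. Stochastic approximation (SA), which goes back to Robbins and Monro [1], generates the iterates by

$$x_{k+1}=x_k+a_kd_k,\qquad k=0,1,2,\dots, \tag{3}$$

with $d_k=-G_k$ or another descent direction. The usual requirements on the step sizes $a_k\ge0$ are

$$\sum_k a_k^2<\infty\qquad\text{and}\qquad\sum_k a_k=\infty. \tag{4}$$

Steps fixed in advance can be needlessly short, which has motivated adaptive rules. Kesten [2] shortens the step when successive increments change sign, and his rule is extended in [3, 4, 5]. Kresoja, Lužanin and Stojkovska [6] use function values instead. Their mean-sigma algorithm takes a large step when $F_k$ is well below the recent mean, a zero step when it is well above, and a safe step of classical size otherwise. A different rule, based on order statistics, is studied in [7].

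The main result of [6] is the almost sure (a.s.) convergence of this algorithm (Theorem 3.2 and Corollary 3.1 there). The difficulty is to show that safe steps occur infinitely often. The argument in [6], the only one we know of, studies runs of zero steps, computes conditional probabilities by convolving densities, and applies the zero-one law. It then appeals to the convergence theorems of [8, 9], extended to random steps.

In this paper the order is reversed. The first condition in (4) holds automatically, and it already makes the iterates bounded and their increments tend to zero. Hence the true function values cancel asymptotically from the step size test. From some iteration on, every block of nearly equal noise values therefore produces a safe step, and this gives the second condition in (4). No density, no analysis of zero steps and no SA convergence theorem is needed.

The ingredients are classical. The supermartingale technique is due to Gladyshev [10] and to Robbins and Siegmund [11]. That square summability gives boundedness before the second condition in (4) is used is Gladyshev's observation, emphasized by Vidyasagar [12]. The idea that an adaptive counter is eventually driven by the noise alone appears in analyses of Kesten's rule [3, 5], where the iterates are known to be near $x^*$. Our observation is that, for the mean-sigma rule, small increments suffice.

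Section 2 lists the assumptions and the two textbook facts that we use. Section 3 contains the algorithm and the entire convergence proof. Section 4, which is not needed for that proof, shows that (4) can fail if nothing is assumed about the directions and the gradient noise. Section 5 concludes.

## 2 Preliminaries

Throughout, $x_0$ is an arbitrary fixed point and $\{\mathcal F_k\}$ is a filtration such that

$$x_k\text{ and }a_k\text{ are }\mathcal F_k\text{-measurable for all }k. \tag{5}$$

In [6], $\mathcal F_k=\sigma(x_0,\dots,x_k)$, and (5) is assumed at the beginning of Section 3.3. We allow any filtration. One example is $\sigma(x_0,\dots,x_k,F_0,\dots,F_k)$, for which (5) is automatic.

The following assumptions are taken from [6]. Relations between random variables hold a.s. for all $k$, and $c,c_1,c_2$ are positive constants.

**A1** $\displaystyle\inf_{\|x-x^*\|>\delta}(x-x^*)^Tg(x)>0$ for every $\delta>0$.

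**A2** $E(\varepsilon_k|\mathcal F_k)=0$ and $E\|\varepsilon_k\|^2<\infty$.

**A3** $\|g(x)\|^2+E(\|\varepsilon_k\|^2|\mathcal F_k)\le c(1+\|x-x^*\|^2)$ for all $x\in\mathbb R^n$.

**A4** $(x_k-x^*)^TE(d_k|\mathcal F_k)\le-c_1\|x_k-x^*\|$.

**A5** $\|d_k\|\le c_2\|G_k\|$.

We treat the two settings of [6] together:

- the *descent direction case*, in which A2–A5 hold;
- the *gradient case*, in which $d_k=-G_k$ and A1–A3 hold. Here A5 holds with $c_2=1$.

Our only condition on the function noise is that

$$\xi_0,\xi_1,\dots\text{ are independent and identically distributed.} \tag{6}$$

In [6] these variables must in addition have a positive density on $\mathbb R$.

We use the following two results.

**Theorem 2.1** (Doob; see [13]) *A nonnegative supermartingale converges a.s. to a finite limit.*

**Theorem 2.2** (Borel–Cantelli; see [13]) *If $\sum_kP(B_k)<\infty$, then a.s. only finitely many of the events $B_k$ occur. If the $B_k$ are independent and $\sum_kP(B_k)=\infty$, then a.s. infinitely many occur.*

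## 3 The Mean-Sigma Algorithm

### 3.1 The Step Size Scheme

Fix $m\in\mathbb N$, $\hat\sigma>0$, $\theta\in(0,1)$, $a>0$, $A\ge0$ and $\alpha\in(1/2,1]$. For $k\ge1$, let $\bar F_k$ be the arithmetic mean of the values $F_{k-j}$, $1\le j\le\min\{k,m\}$. The scheme of [6] is

$$a_k=\begin{cases}
a\theta^{s_k}, & F_k<\bar F_k-\hat\sigma\quad\text{(large step)},\\[2pt]
0, & F_k>\bar F_k+\hat\sigma\quad\text{(zero step)},\\[2pt]
\dfrac{a}{(t_k+1+A)^\alpha}, & |F_k-\bar F_k|\le\hat\sigma\quad\text{(safe step)},
\end{cases} \tag{7}$$

where $s_k$ and $t_k$ count the large and the safe steps among the iterations $1,\dots,k$. There are no previous values at $k=0$, and $a_0$ may be any nonnegative constant.

**ALGORITHM 1** ([6]) For $k=0,1,2,\dots$:

*Step 1.* Take a direction $d_k$ with $G_k^Td_k<0$, or take $d_k=-G_k$.

*Step 2.* Observe $F_k$ and, if $k\ge1$, compute $a_k$ from (7).

*Step 3.* Set $x_{k+1}=x_k+a_kd_k$.

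### 3.2 Properties of the Iterates and the Step Sizes

The $i$th large step has size $a\theta^i$, and the $i$th safe step has size $a/(i+1+A)^\alpha$. Hence, on every sample path,

$$\sum_ka_k^2<\infty,\qquad\text{and}\qquad\sum_ka_k=\infty\iff\text{infinitely many steps are safe}. \tag{8}$$

Put $e_k=x_k-x^*$. In both cases of Section 2, A3, A5 and the inequality $\|G_k\|^2\le2\|g(x_k)\|^2+2\|\varepsilon_k\|^2$ give

$$E(\|d_k\|^2|\mathcal F_k)\le C(1+\|e_k\|^2),\qquad C=2cc_2^2. \tag{9}$$

Since $a_k\le\max\{a,a_0\}$, induction shows that all $e_k$ and $d_k$ are square integrable.

Next, put $h_k=-e_k^TE(d_k|\mathcal F_k)$. In the descent direction case, $h_k\ge c_1\|e_k\|$ by A4. In the gradient case, $h_k=e_k^Tg(x_k)$ by A2, and A1 applies. So in both cases, almost surely,

$$h_k\ge0\text{ for all }k,\qquad\text{and}\qquad\liminf_k\|e_k\|>0\implies\liminf_kh_k>0. \tag{10}$$

**Lemma 3.1** *Assume (5). In both cases of Section 2, almost surely, $\|e_k\|$ has a finite limit, $x_{k+1}-x_k\to0$, and $\sum_ka_kh_k<\infty$.*

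*Proof.* Define the $\mathcal F_k$-measurable variables

$$S_k=\sum_{j<k}\left(2a_jh_j+\|x_{j+1}-x_j\|^2\right),\qquad W_k=1+\|e_k\|^2+S_k .$$

By (10), $S_k$ is nonnegative and nondecreasing. Expanding $\|e_k+a_kd_k\|^2$ gives

$$W_{k+1}-W_k=2a_k(e_k^Td_k+h_k)+2a_k^2\|d_k\|^2 .$$

The first term on the right has conditional mean zero by (5) and the definition of $h_k$. Thus (9) yields

$$E(W_{k+1}|\mathcal F_k)\le(1+2Ca_k^2)W_k .$$

It follows that $W_k/\prod_{j<k}(1+2Ca_j^2)$ is a nonnegative supermartingale. The product has a finite limit by (8), so by Theorem 2.1 $W_k$ has a finite limit a.s. Then the nondecreasing sequence $S_k\le W_k$ converges, which gives the last two claims. Consequently $\|e_k\|^2=W_k-1-S_k$ converges too. ∎

**Theorem 3.1** *Assume (5) and (6). In both cases of Section 2, the step sizes of Algorithm 1 satisfy (4) a.s.*

*Proof.* Countably many intervals of length $\hat\sigma/2$ cover $\mathbb R$, so one of them, $J$, has $q=P(\xi_0\in J)>0$. The events

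$$B_k=\{\xi_{k-m},\dots,\xi_k\in J\},\qquad k=m+1,\ 2(m+1),\ 3(m+1),\dots,$$

involve disjoint blocks of noise terms. They are therefore independent, each with probability $q^{m+1}$. By Theorem 2.2, a.s. infinitely many of them occur.

Fix a sample path on which this happens and the conclusions of Lemma 3.1 hold. The iterates stay in a compact ball, on which $f$ is uniformly continuous, and $x_{k+1}-x_k\to0$. Hence, for all large $k$, we have $|f_k-f_{k-j}|\le\hat\sigma/2$ for $j=1,\dots,m$. Whenever $B_k$ occurs for such a $k$,

$$|F_k-\bar F_k|\le\frac1m\sum_{j=1}^m\big(|f_k-f_{k-j}|+|\xi_k-\xi_{k-j}|\big)\le\hat\sigma .$$

So infinitely many steps are safe, and (8) gives (4). ∎

### 3.3 Convergence Analysis

The next statement contains Theorem 3.2 and Corollary 3.1 of [6].

**Theorem 3.2** *Let $\{x_k\}$ be generated by Algorithm 1 from any $x_0\in\mathbb R^n$, and assume (5) and (6). If A2–A5 hold, or if $d_k=-G_k$ and A1–A3 hold, then $x_k\to x^*$ a.s.*

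*Proof.* Almost surely, $\sum_ka_kh_k<\infty$ by Lemma 3.1 and $\sum_ka_k=\infty$ by Theorem 3.1. Therefore $\liminf_kh_k=0$, and (10) gives $\liminf_k\|e_k\|=0$. Since $\|e_k\|$ converges by Lemma 3.1, its limit is zero. ∎

**Remark 3.1** The proof avoids two unjustified steps in the proof of [6, Lemma 3.3]. There, the events that step $k(m+1)$ is safe are treated as independent, although they depend on the iterates as well as on the noise. Also, an infinite product equal to zero is taken to have a zero factor. Our events $B_k$ involve the noise alone, and they are related to the iterates only along a fixed sample path.

## 4 A Counterexample for Unrestricted Directions

Theorem 3.1 establishes (4) under the hypotheses of the convergence theorem. In [6, Theorem 3.1], (4) is asserted for i.i.d. function noise with a positive density, with no hypothesis on the gradient noise or on the descent directions. In that generality the assertion is false, so some information about the iterates has to enter the proof. The example below has heavy-tailed noise, and its directions depend on the current and past function noise.

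**Proposition 4.1** *Let $n=m=1$, $f(x)=x^2$, $x_0=1$ and $\hat\sigma=1$. There are i.i.d. variables $\xi_k$ with a positive density, and descent directions $d_k$ determined by $\xi_0,\dots,\xi_k$, for which the steps (7) satisfy $\sum_ka_k<\infty$ a.s.*

*Proof.* Take the density $p(t)=\kappa e^t$ for $t<2$ and $p(t)=\kappa t^{-1}(\ln t)^{-5/4}$ for $t\ge2$, where $\kappa$ is the normalizing constant. If $a_k=0$, let $d_k=-x_k$. If $a_k>0$, choose $d_k$ so that $x_{k+1}$ has the sign opposite to that of $x_k$ and

$$f_{k+1}=\tfrac14\max\{F_k,f_k\}. \tag{11}$$

Then $x_kd_k<0$ and $f_{k+1}\ge f_k/4$ for all $k$. In particular, $d_k$ is a descent direction for the exact gradient $G_k=2x_k$. Alternatively, setting $\varepsilon_k=-d_k-2x_k$ produces the same iterates with $d_k=-G_k$, so that Step 1 does not need to read $F_k$.

We first show that $f_k$ grows quickly. Call $j\ge1$ *good* if $\xi_{j-1}\ge2\xi_j\ge0$. For a good $j$ we have $F_j\le F_{j-1}$. Indeed, if $a_{j-1}=0$, then $f_j=f_{j-1}$ and $\xi_j\le\xi_{j-1}$. Otherwise $f_j=F_{j-1}/4$ and $\xi_j\le F_{j-1}/2$. Hence $a_j>0$ and $f_{j+1}\ge\xi_j/4$, so $f_k\ge4^{-k}\xi_j$ for all $k>j$.

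Since $P(\xi_0>t)=4\kappa(\ln t)^{-1/4}$ for $t\ge2$, the event

$$\{8^k\le\xi_j\le8^{2k},\ \ \xi_{j-1}\ge8^{3k}\}$$

has probability $\gamma/\sqrt k$ for a constant $\gamma>0$, and on this event $j$ is good. For odd $j<k$ these events are independent. The probability that none of them occurs is at most $\exp(-\gamma\lfloor k/2\rfloor/\sqrt k)$, which is summable in $k$. The probabilities $P(\xi_k<-2^{k-1})$ are summable as well. By Theorem 2.2, a.s. there are infinitely many good indices, hence infinitely many nonzero steps, and

$$f_k\ge2^k,\qquad F_k\ge f_k/2\qquad\text{for all large }k. \tag{12}$$

Next, $F_k\ge2f_{k+1}$ for all large $k$. At a sufficiently late nonzero step this follows from (11) and (12). At a zero step it is inherited from the preceding index, because $F_k>F_{k-1}$ and $f_{k+1}=f_k$. Thus $u_k=F_{k-1}-f_k$ satisfies $u_k\ge f_k\ge2^k$ for all large $k$, a.s.

Step $k$ is safe exactly when $|\xi_k-u_k|\le1$, and $u_k$ is determined by $\xi_0,\dots,\xi_{k-1}$. Since $p(t)\le\kappa/t$ for $t\ge3$,

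$$P\big(u_k\ge2^k,\ |\xi_k-u_k|\le1\big)\le\frac{2\kappa}{2^k-1},\qquad k\ge2 .$$

By Theorem 2.2, a.s. only finitely many steps are safe, and (8) completes the proof. ∎

## 5 Conclusions

Under the assumptions of [6], convergence of the mean-sigma algorithm follows from two facts. Square summable steps make consecutive true function values close, and i.i.d. noise contains infinitely many blocks of nearly equal values. The same argument covers descent directions and the negative gradient, and it allows any i.i.d. function noise, including bounded, discrete and heavy-tailed noise.

The argument relies on $\theta<1$ for square summability and on (6) for the blocks. It does not settle the case $\theta=1$ or the case of state dependent function noise, both raised in [6].
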